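# Pivot Depth in the Gass–Saaty Parametric Cost LP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klee and Kleinschmidt proved that the Gass–Saaty algorithm cannot cycle on a pointed polyhedron in $\mathbb R^d$, however degenerate, if the line of objective functions avoids every cone spanned by $d-2$ normals of a feasible cobasis. Here the line need only avoid the cones spanned by $d-3$ such normals, and the conclusion is strengthened to an inequality. The *depth* of a pivot is its pivot element, normalized to lie in $(0,1]$. Weight each pivot by the product of the depths at which the $d-1$ constraints it retains were last brought in, with factor 1 for those retained from the start. Under the weaker hypothesis the weights add up to at most $(1+\pi)^{d-1}$, however ties are broken. Hence a run in which all depths are at least $\varepsilon$ has at most $((1+\pi)/\varepsilon)^{d-1}$ pivots, whatever the number of constraints. This is best possible, apart from replacing $1+\pi$ by another absolute constant. For $d\ge3$, cycling can occur when just one of the forbidden cones is met.

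## Introduction

Given a polyhedron $P\subset\mathbb R^d$ and two linear objective functions $f$ and $g$, the algorithm of Gass and Saaty [9] follows a maximizing basic solution as the objective moves along the line $L$ from $f$ toward $g$. The normals of the $d$ constraints that correspond to the nonbasic variables span a simple cone, and a pivot occurs when $L$ leaves that cone. At a degenerate vertex these cones may overlap, and many of them may be visited before the vertex changes.

Klee and Kleinschmidt [11] showed that the overlapping does not by itself cause cycling. If $L$ meets no $(d-2)$-dimensional face of any of the cones, then no cone is repeated and the process can be completed, whichever way the ties are broken. Their theorem limits the number of pivots only through the finiteness of the set of constraints. We assume only that $L$ meets no $(d-3)$-dimensional face, and obtain a limit that does not involve the number of constraints.

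Each pivot crosses a facet of the current cone and brings in a new normal. Its *depth* is the sine of the angle between that normal and the hyperplane of the facet. Its *weight* is the product of the depths at which the $d-1$ generators of the facet last came in, a generator retained from the start contributing the factor 1. Under the weaker hypothesis, and for arbitrary tie-breaking, the following hold for $d\ge2$:

(a) the sum of the weights is at most $(1+\pi)^{d-1}$ (Theorem 2.1);

(b) if all depths are at least $\varepsilon$, there are at most $((1+\pi)/\varepsilon)^{d-1}$ pivots (Corollary 2.2);

(c) for finitely many constraints, the conclusions of Theorem 2.1 of [11] remain true (Theorem 2.3).

Statements (a) and (b) also hold for infinitely many constraints. Theorem 4.1 gives runs of length $(c_0/\varepsilon)^{d-1}$ with all depths at least $\varepsilon$, where $c_0>0$ is an absolute constant and $\varepsilon\le c_0$. These examples satisfy the original hypotheses of [11]. A final example shows that the weaker hypothesis cannot be relaxed by one more dimension.

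Magnanti and Orlin [15] also used parametric programming to obtain finite rules with a free choice of leaving variable. Black *et al.* [2] bound the nondegenerate pivots of shadow rules on 0/1-polytopes, and show that the degenerate ones are finite in number. Kukharenko and Sanità [13] and Black, Kafer, and Sanità [3] escape from a degenerate vertex in linearly many pivots, but their rules are guided by a known improving direction or edge. Brunsch and Röglin [4] and Dadush and Hähnle [6] obtain polynomial expected bounds for a random line in terms of a parameter similar to depth. Their bounds are much smaller than ours where they apply, but they need the parameter to be controlled throughout the polyhedron and they handle degeneracy by perturbation. Here the line is fixed, the ties are arbitrary, and only the pivots actually made are measured. Marshall and Suurballe [16] showed that a simplex cycle needs at least three nonbasic variables, and the mere absence of cycling in (c) can also be deduced from that fact. To our knowledge, the inequalities (a) and (b) and the matching examples are new.

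For infinite systems, the comparison is with the cutting-plane method of Cheney and Goldstein [5] and Kelley [10]. When all cuts are kept, a packing argument bounds the number of steps. That argument fails when inactive cuts are discarded, since a discarded cut can be violated again. Discarding has been justified by strict concavity of the objective [17] or by a test of sufficient progress [7]. Laurent and Carasso [14] proved, under very general conditions, that an exchange algorithm with a recursive treatment of degeneracy finds an $\varepsilon$-solution in finitely many steps. Convergence as such is therefore not new. What we add is that the ordinary single-exchange method, with bounded iterates and lexicographic tie-breaking, obeys a bound of the same form as the packing bound (Corollary 3.2).

The geometry comes first, and its translation into computational terms is postponed. The sections are: 1. Systems of rays and their chains; 2. Line crossing a system of simple cones; 3. Computational aspects; 4. Examples of stalling and cycling.

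## 1. Systems of Rays and Their Chains

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean norm. The linear hull and the nonnegative hull of a set are denoted by $\operatorname{lin}$ and $\operatorname{pos}$; for the empty set both are $\{0\}$. Let $Z$ be a finite or infinite set of nonzero vectors in $\mathbb R^d$, and let

$$P=\{x\in\mathbb R^d:\langle x,z\rangle\le\alpha_z\text{ for all }z\in Z\}.$$

A *cobasis* is a linearly independent $d$-subset of $Z$ whose constraints are all tight at some point of $P$. When no right-hand sides are mentioned, they are taken to be zero, so that every independent $d$-subset is a cobasis. Only the rays spanned by the members of $Z$ will matter.

Put $u=g-f\ne0$, and orient the line $L=\{f+tu:t\in\mathbb R\}$ by increasing $t$. A *gate* is a linearly independent $(d-1)$-subset $T$ of $Z$ such that $u\notin\operatorname{lin}T$ and $\operatorname{pos}T$ meets $L$. The intersection is then a single point $q(T)=f+t(T)u$. Let $e(T)$ be the unit normal of $\operatorname{lin}T$ for which $\langle e(T),u\rangle>0$. Then

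$$\langle e(T),f+tu\rangle=(t-t(T))\,\langle e(T),u\rangle. \tag{1}$$

For a gate $T_i$ we write $q_i,t_i,e_i$. A *chain* is an alternating sequence of cobases $S_i$ and gates $T_i$,

$$S_0,\ T_1,\ S_1,\ T_2,\ \dots,\ T_N,\ S_N, \tag{2}$$

in which $S_0$ or $S_N$ may be omitted, and in which the terms that are present satisfy:

(C1) $S_i=T_i\cup\{b_i\}$, where $\langle e_i,b_i\rangle>0$;

(C2) $S_{i-1}=T_i\cup\{a_i\}$, where $\langle e_i,a_i\rangle<0$.

Its *length* is $N$. A single cobasis whose cone meets $L$ is a chain of length 0. Conditions (C1) and (C2) force $T_{i+1}\ne T_i$, so $T_{i+1}\setminus T_i=\{b_i\}$. Since $q_{i+1}\in\operatorname{pos}S_i$, we have $\langle e_i,q_{i+1}\rangle\ge0$, and (1) gives

$$t_1\le t_2\le\dots\le t_N.$$

The nondegeneracy hypothesis of [11], with its label there, and the hypothesis that replaces it are as follows.

**SH3:** *$L$ meets no cone spanned by $d-2$ members of a cobasis.*

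**SH3\*:** *$L$ meets no cone spanned by $d-3$ members of a cobasis.*

For $d=2$ the second condition is empty, and for $d=3$ it says that $0\notin L$. Under SH3 the $t_i$ increase strictly, and the cones of a chain follow each other along $L$ as in [11].

The hypothesis is needed only along the chain itself. Call a chain *tame* if, for each $i$, the expression of $q_i$ in terms of $T_i$ has at most one zero coefficient. Under SH3\*, every chain that contains a cobasis is tame.

Whenever $S_i$ is present, define the *depth*

$$\delta_i=\frac{\langle e_i,b_i\rangle}{|b_i|}=\frac{\operatorname{dist}(b_i,\operatorname{lin}T_i)}{|b_i|}\in(0,1].$$

A chain is *$\varepsilon$-deep* if all its depths are at least $\varepsilon$. For $1\le i\le j\le N$, put

$$F_{ij}=T_i\cap T_{i+1}\cap\dots\cap T_j,\qquad \omega_{ij}=\prod_{\substack{i\le l<j\\ b_l\in F_{l+1,j}}}\delta_l. \tag{3}$$

The product has one factor for each member of $T_j\setminus F_{ij}$, namely the depth at which that member last came in. The *weight* of $T_j$ is $\omega_j=\omega_{1j}$. Thus $\omega_{ij}$ is the weight of $T_j$ in the part of the chain that starts at $T_i$.

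**Lemma 1.1.** *Suppose that $d\ge3$ and that a vector $z$ belongs to every gate of a tame chain $T_1,S_1,\dots,T_N$. Delete $z$, and project $L$ and the remaining vectors orthogonally onto $z^\perp$. The result is a tame chain in dimension $d-1$, with zero right-hand sides, and no weight has decreased.*

*Proof.* An independent set containing $z$ yields an independent set in $z^\perp$. Each $e_i$ lies in $z^\perp$, so its inner products with $u$, $a_i$, and $b_i$ are unchanged. In particular, the image of $u$ is nonzero and lies outside the span of each projected gate, and (C1) and (C2) persist. The coefficients of $q_i$ on $T_i\setminus\{z\}$ are also unchanged. Projection does not lengthen $b_i$, so no depth decreases, and the products (3) run over the same indices as before. $\square$

## 2. Line Crossing a System of Simple Cones

A gate has no distance from the point at which $L$ crosses it. On the other hand, a vector that comes in at depth $\delta$ can shrink the distance from the current point of $L$ to the span of the older vectors by at most the factor $\delta$. So a gate of large weight cannot be assembled from new vectors unless the point has moved in the meantime. The proof below charges each weight to that movement.

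**Theorem 2.1.** *Every tame chain in $\mathbb R^d$ satisfies*

$$\sum_{j=1}^N\omega_j\le(1+\pi)^{d-1}. \tag{4}$$

*If $d\ge3$, $N\ge1$, and $\Theta$ is the angle between $q_1$ and $q_N$, then the right side may be replaced by $(1+\Theta)(1+\pi)^{d-2}$.*

*Proof.* We may assume that $N\ge1$, and we use induction on $d$.

Let $d=2$, and choose orthonormal coordinates with $u$ on the positive second axis. Then $T_j=\{z_j\}$, where $z_j=(\xi_j,\xi_jm_j)$ and $\xi_j\ne0$, and $e_j$ is a positive multiple of $(-m_j,1)$. Conditions (C1) and (C2) read

$$\xi_{j+1}(m_{j+1}-m_j)>0,\qquad \xi_j(m_j-m_{j+1})<0.$$

Hence all the $\xi_j$ and all the differences $m_{j+1}-m_j$ have the same sign. The vectors $z_j$ therefore turn in one direction within an open half-plane. Now $\omega_1=1$, and $\omega_{j+1}=\delta_j$ is the sine of the angle from $z_j$ to $z_{j+1}$. This proves (4) for $d=2$.

Now let $d\ge3$. Tameness gives $q_l\ne0$ for every $l$. Since $q_1\in\operatorname{lin}T_1$ and $u\notin\operatorname{lin}T_1$, the line $L$ misses the origin. The unit vectors $\hat q_l=q_l/|q_l|$ thus advance monotonically along a great semicircle. With $s_l=|\hat q_{l+1}-\hat q_l|$, we have

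$$\sum_{l=1}^{N-1}s_l\le\Theta<\pi. \tag{5}$$

For fixed $i$, the sets $F_{ij}$ decrease as $j$ increases. The indices $j\ge i$ with $F_{ij}\ne\emptyset$ therefore form an interval starting at $i$, and the corresponding gates have a vector in common. Lemma 1.1 and the inductive hypothesis yield

$$\Sigma_i:=\sum_{j\ge i,\ F_{ij}\ne\emptyset}\omega_{ij}\le(1+\pi)^{d-2}. \tag{6}$$

Next fix an index $j$ with $F_{1j}=\emptyset$, and put

$$D_l=\operatorname{dist}(\hat q_l,\operatorname{lin}F_{lj})\qquad(1\le l\le j).$$

We claim that

$$\omega_{lj}D_l\le\omega_{l+1,j}\,(D_{l+1}+s_l)\qquad(1\le l<j). \tag{7}$$

Note that $F_{lj}=F_{l+1,j}\setminus\{b_l\}$, and that by the triangle inequality

$$\operatorname{dist}(\hat q_l,\operatorname{lin}F_{l+1,j})\le D_{l+1}+s_l. \tag{8}$$

If $b_l\notin F_{l+1,j}$, then the left side of (8) is $D_l$ and $\omega_{lj}=\omega_{l+1,j}$, so (7) holds.

If $b_l\in F_{l+1,j}$, then $\omega_{lj}=\delta_l\,\omega_{l+1,j}$. Let $\bar q$ and $\bar b$ be the projections of $\hat q_l$ and $b_l$ onto the orthogonal complement of $\operatorname{lin}F_{lj}$. The unit vector $e_l$ is orthogonal to $F_{lj}$ and to $\hat q_l$, so

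$$\langle e_l,\bar q\rangle=0,\qquad \langle e_l,\bar b\rangle=\delta_l|b_l|\ge\delta_l|\bar b|>0.$$

Thus either $\bar q=0$, or the sine of the angle between $\bar q$ and $\bar b$ is at least $\delta_l$. In either case

$$\operatorname{dist}(\hat q_l,\operatorname{lin}F_{l+1,j})=\operatorname{dist}(\bar q,\operatorname{lin}\{\bar b\})\ge\delta_l|\bar q|=\delta_lD_l.$$

Together with (8), this proves (7).

Let $i$ be the largest index with $F_{ij}=\emptyset$. Then $i<j$, $D_i=1$, and $\omega_{ij}=\omega_j$. Also $D_j=0$, because $q_j\in\operatorname{lin}T_j$. Adding (7) for $l=i,\dots,j-1$ gives

$$\omega_j\le\sum_{l<j,\ F_{l+1,j}\ne\emptyset}s_l\,\omega_{l+1,j}.$$

Sum this over all $j$ with $F_{1j}=\emptyset$, and interchange the order of summation. The remaining weights add up to $\Sigma_1$. By (5) and (6),

$$\sum_{j=1}^N\omega_j\le\Sigma_1+\sum_{l=1}^{N-1}s_l\,\Sigma_{l+1}\le(1+\Theta)(1+\pi)^{d-2}.\qquad\square$$

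**Corollary 2.2.** *A tame $\varepsilon$-deep chain, where $0<\varepsilon\le1$, has length at most $((1+\pi)/\varepsilon)^{d-1}$. No gate or cobasis is repeated in any tame chain.*

*Proof.* Each weight has at most $d-1$ factors, so in an $\varepsilon$-deep chain it is at least $\varepsilon^{d-1}$. If a term of a tame chain occurred twice, the portion between the two occurrences could be repeated at will, because (C1) and (C2) involve only adjacent terms. This would give arbitrarily long tame chains with depths bounded away from zero. $\square$

Inequality (4) says more than the corollary. The same bound applies to the number of gates of weight at least $\varepsilon^{d-1}$ in any tame chain, no matter how many shallow pivots are made between them.

We now recover the extension theorem of [11] under the weaker hypothesis. A chain is *full at the right* in either of two cases:

- it ends with a cobasis $S$, and $\operatorname{pos}S$ contains all points of $L$ beyond some point;
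- it ends with a gate $T$, and every objective function on $L$ beyond $q(T)$ is unbounded above on $P$.

Reversing the orientation of $L$ reverses chains, and this defines fullness at the left. A chain is *full* if it is full at both ends.

**Theorem 2.3.** *Suppose that $Z$ is finite and that SH3\* holds. Let a chain containing a cobasis be given. It can be extended at any end at which it is not full. However the extensions are chosen, no term is repeated, and a full chain is reached after finitely many steps.*

*Proof.* By symmetry, we need only consider the right end.

Suppose that the chain ends with a cobasis $S$ and is not full there. Then $L\cap\operatorname{pos}S$ has a last point $q$. Some $a\in S$ has coefficient zero in $q$ and a negative coefficient in $u$. The set $T=S\setminus\{a\}$ is a gate, and $\langle e(T),u\rangle>0$ implies $\langle e(T),a\rangle<0$. Hence $T$ can be appended.

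Suppose that the chain ends with a gate $T$, and let $v$ be the vertex of $P$ defined by the preceding cobasis. If the ray from $v$ in direction $e(T)$ lies in $P$, then (1) shows that the chain is full at the right. Otherwise the ray leaves $P$ at a point where the constraints of $T$ are tight, together with a constraint $b$ for which $\langle e(T),b\rangle>0$. Then $T\cup\{b\}$ is a cobasis and can be appended.

All chains produced are tame. Corollary 2.2 excludes repetition, and there are only finitely many cobases. $\square$

## 3. Computational Aspects

Let the feasible region be given by $Ax\le b$, $x\ge0$, with $x\in\mathbb R^d$. Then $Z$ consists of the nonzero rows of $A$ and the negatives of the standard unit vectors, and a cobasis lists the nonbasic variables of a feasible tableau. Up to sign, the coefficients of $f+tu$ in that cobasis are the reduced costs.

The algorithm increases $t$ until a reduced cost is about to change sign, and then makes a ratio test in that column. These are the two extension steps in the proof of Theorem 2.3. So a run of $N$ pivots is a chain (2) of length $N$, in which $a_i$ corresponds to the entering variable and $b_i$ to the leaving variable.

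If $x$ changes by the vector $\bar e$ per unit increase of the entering variable, then the pivot element is $\langle\bar e,b_i\rangle$, and

$$\delta_i=\frac{\text{pivot element}}{|\bar e|\,|b_i|}.$$

A lower bound on depth is therefore a scaled pivot tolerance. Any inner product may be used for the scaling, since chains and tameness are defined in linear terms.

Under SH3, only the entering variable has zero reduced cost among the nonbasic variables at a breakpoint. Tameness allows a second one, and it can be checked as the run proceeds. It can also be enforced by the usual lexicographic device, which replaces $f$ by $f+\sum_{k=1}^d\eta^kz_k$, where $S_0=\{z_1,\dots,z_d\}$ and $\eta>0$ is arbitrarily small. Indeed, a zero coefficient at a gate $T$ would put the perturbed $f$ in a hyperplane spanned by $u$ and $d-2$ members of $T$. This happens for only finitely many $\eta$. Hence every finite lexicographic run is a tame chain for a nearby line, with the same depths. The bounds then hold with no hypothesis on $L$, and the leaving variable is still free.

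It is natural to use that freedom to choose a large pivot. For the next result the right-hand sides are zero and $Z$ is arbitrary. In particular, $Z$ may be the set of constraints that are tight at one vertex of a polyhedron. Put

$$K=\operatorname{conv}\bigl(\{0\}\cup\{z/|z|:z\in Z\}\bigr).$$

**Corollary 3.1.** *Fix $0<\gamma\le1$. Consider a tame chain, finite or infinite, in which each depth satisfies $\delta_l\ge\gamma\sup_{z\in Z}\langle e_l,z\rangle/|z|$.*

(i) *If $K$ contains a ball of radius $\rho>0$ centered at a nonnegative multiple of $f+t^*u$, then at most $((1+\pi)/(\gamma\rho))^{d-1}$ gates have $t_l\le t^*$.*

(ii) *If the chain is infinite and $L$ meets the interior of $\operatorname{pos}Z$, then $t_l\to\sup\{t:f+tu\in\operatorname{pos}Z\}$.*

*Proof.* Let $p$ be the center of the ball. If $t_l\le t^*$, then (1) gives $\langle e_l,p+\rho e_l\rangle\ge\rho$. As $p+\rho e_l\in K$, the supremum in the hypothesis is at least $\rho$. The gates with $t_l\le t^*$ thus form a $\gamma\rho$-deep initial portion of the chain, and Corollary 2.2 proves (i).

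An interior point of $\operatorname{pos}Z$ is interior to a simplex with vertices in $\operatorname{pos}Z$, and a small positive multiple of that simplex lies in $K$. Hence (i) applies whenever $f+t^*u$ is interior to $\operatorname{pos}Z$. By convexity, such points are dense in $L\cap\operatorname{pos}Z$, and (ii) follows. $\square$

Chains also describe the *single-exchange method*, that is, the dual simplex method, for the problem

$$\text{maximize }\langle c,x\rangle\quad\text{subject to}\quad\langle a,x\rangle\le\beta\ \text{ for all }(a,\beta)\in\mathcal A.$$

Here $x\in\mathbb R^r$, each $a$ is a unit vector, and $\mathcal A$ may be infinite. The method stores $r$ constraints with independent normals, of which $c$ is a nonnegative combination. The coefficients are the *multipliers*, and the iterate is the point at which the stored constraints are tight. A step adds a violated constraint and discards one chosen by the ratio test.

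**Corollary 3.2.** *Suppose that consecutive iterates $x_1,\dots,x_N$ lie in a ball of radius $R$, and that each added constraint is violated by at least $\varepsilon$, where $0<\varepsilon\le2R$. Suppose also that at most one multiplier vanishes at each iterate, or that the ratio test is lexicographic. Then $N\le(9R/\varepsilon)^r$.*

*Proof.* A finite lexicographic run is also a run, with the same iterates and with positive multipliers, for a slightly perturbed $c$. So we may make the first assumption on the multipliers. Translate and scale so that the ball is the unit ball; the violations are then at least $\varepsilon/R$.

Take $d=r+1$, $Z=\{(a,-\beta):(a,\beta)\in\mathcal A\}$, $f=(c,0)$, and $u=(0,1)$. The constraints stored at $x_i$ form a gate, with $q_i=(c,-\langle c,x_i\rangle)$ and with $e_i$ a positive multiple of $(x_i,1)$. The coefficients of $q_i$ are the multipliers.

Condition (C1) says that the added constraint $(a,\beta)$ is violated at $x_i$. The discarded normal $a'$ has a positive coefficient $\mu$ in the expression of $a$ by the stored normals, and the other stored constraints stay tight. Hence

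$$\mu\langle a',x_{i+1}-x_i\rangle=\langle a,x_{i+1}-x_i\rangle<0,$$

which gives (C2). We thus have a tame chain.

Since $\beta=\langle a,x_{i+1}\rangle$, both $(a,-\beta)$ and $(x_i,1)$ have length at most $\sqrt2$. Every depth is therefore at least $\varepsilon/(2R)$. Now apply Corollary 2.2, noting that $2(1+\pi)<9$. $\square$

For comparison, when all cuts are kept, the iterates are $\varepsilon$-separated and a comparison of volumes gives $N\le(1+2R/\varepsilon)^r$. Keeping only $r$ cuts thus changes the bound by no more than a constant factor in $\varepsilon$.

## 4. Examples of Stalling and Cycling

We first show that the bound of Corollary 2.2, and hence also (4), is best possible up to the value of the constant.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For every $d\ge2$ and $0<\varepsilon\le c_0$, there are a finite set $Z\subset\mathbb R^d$, a line satisfying SH3, and an $\varepsilon$-deep chain of length at least $(c_0/\varepsilon)^{d-1}$. The feasible region $P=\{x:\langle x,z\rangle\le0\text{ for all }z\in Z\}$ is pointed and $d$-dimensional.*

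The construction runs a chain of one dimension less back and forth, an idea that comes from Klee and Minty [12] and the deformed products of Amenta and Ziegler [1]. The additional task here is to keep all depths large, with no loss from one dimension to the next.

For orthonormal vectors $x$ and $y$, write

$$x(\varphi)=x\cos\varphi+y\sin\varphi,\qquad y(\varphi)=-x\sin\varphi+y\cos\varphi.$$

A *track* along the circle $x(\cdot)$ is a sequence of independent $(d-1)$-sets $T_i$, consecutive ones differing in one vector, such that:

- $x(\varphi_i)$ is a strictly positive combination of $T_i$;
- $\operatorname{lin}T_i$ does not contain the whole circle;
- the angles $\varphi_i$ increase strictly and lie in an interval of length less than $\pi$.

Vectors that are positive multiples of each other are identified. The depth of a step is the distance from the new vector, normalized, to the span of the preceding set.

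The members of a track with at least two members are gates for the line oriented from the first point $x(\varphi_i)$ to the last. By (1), $\langle e_i,q_{i+1}\rangle>0$ and $\langle e_{i+1},q_i\rangle<0$. These inequalities give (C1) and (C2) for $S_i=T_i\cup T_{i+1}$, so the track defines a chain.

The following three steps are used to reverse direction.

**Lemma 4.2.** *There is a $\theta_0>0$ such that the following holds for $0<\theta\le\theta_0$, for $0\le\lambda\le2$, and for all sufficiently small $\eta>0$. Let $x,y,w$ be an orthonormal basis of $\mathbb R^3$, and put*

$$\begin{aligned}p&=x(-\theta)-\eta w, & v&=w+y(-\theta)+\lambda x(-\theta), & h&=x-y-w,\\ p^*&=x(\theta)+\eta w, & v^*&=-w-y(\theta)+\lambda x(\theta).\end{aligned}$$

*Then $\{p,v\},\{h,v\},\{h,p^*\},\{v^*,p^*\}$ is a track along $x(\cdot)$. Each new vector has distance more than $\theta/20$ from the span of the preceding pair.*

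*Proof.* The combinations $p+\eta v$, $h+v$, $p^*+\eta h$, and $p^*+\eta v^*$ lie in the plane of the circle. Their angles are, respectively,

$$-\theta+O(\eta),\qquad -\frac{\lambda\theta}{1+\lambda}+O(\theta^2),\qquad \theta-\eta(\cos\theta+\sin\theta)+O(\eta^2),\qquad \theta-\eta+O(\eta^2).$$

These increase strictly if $\theta$ is small, uniformly in $\lambda$, and $\eta$ is then chosen small. None of the pairs lies in the plane of the circle.

At $\eta=0$, the determinants of $(p,v,h)$, $(v,h,p^*)$, and $(h,p^*,v^*)$ have absolute values

$$1+\sin\theta-\cos\theta,\qquad(1+2\lambda)\theta+O(\theta^2),\qquad\sin\theta+\cos\theta-1.$$

All three exceed $\theta/2$ for small $\theta$, and this persists for small $\eta$. Each of the five vectors has length less than $5/2$, so the distances exceed $2\theta/25$. $\square$

*Proof of Theorem 4.1.* Fix an integer $m$ such that $\theta=\pi/(16m)\le\theta_0$. Numbers $\eta_3,\eta_4,\ldots\in(0,1]$ will be chosen in turn. For orthonormal arguments, define

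$$B_2(x)=\{x\},\qquad B_d(x,w_1,\dots,w_{d-2})=\{x-\eta_dw_1\}\cup B_{d-1}(w_1,\dots,w_{d-2}).$$

Each of these sets is a basis of the span of its arguments, and its first argument is a strictly positive combination of its members. We prove the following by induction on $d$.

(∗) *For each orthonormal basis $x,y,w_1,\dots,w_{d-2}$, there is a track along $x(\cdot)$ from $B_d(x,w_1,\dots,w_{d-2})$ to $B_d(x(\pi/4),w_1,\dots,w_{d-2})$. It has at least $(4m)^{d-1}$ steps, each of depth greater than $\theta/60$.*

For $d=2$, use the vectors $x(i\theta)$, $0\le i\le4m$. For $d\ge3$ it suffices, by isometry, to treat one orthonormal basis. Put

$$Y=B_{d-2}(w_2,\dots,w_{d-2}),$$

with $Y=\emptyset$ when $d=3$. We carry along a parameter $\kappa\in\{0,1\}$. The value $\kappa=0$ gives (∗), and the value $\kappa=1$ is used once, at the end.

*The sweeps.* For $0\le s\le2m$, let $\varphi_s=2s\theta$ and $w=(-1)^sw_1$. In the hyperplane $x(\varphi_s)^\perp$, consider the circle

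$$w(\psi)=w\cos\psi+y(\varphi_s)\sin\psi.$$

The inductive hypothesis supplies two tracks along this circle. They lead from $B_{d-1}(w(\psi),w_2,\dots,w_{d-2})$ at $\psi=-\pi/4$ to the corresponding set at $\psi=0$, and from there to the set at $\psi=\pi/4$. Use only the second for $s=0$, only the first for $s=2m$, and both for the other values of $s$. This makes $4m$ tracks in all.

Lift these tracks to $\mathbb R^d$ as follows. Members of $Y$ are left unchanged, and each other vector $z$ is replaced by $\tilde z=z+\kappa|z|\,x(\varphi_s)$. The vector $p=x(\varphi_s)-\eta w$ is adjoined to every set.

Consider a set that meets the circle $w(\cdot)$ at the angle $\psi$. Then $w+y(\varphi_s)\tan\psi=\sum_z\mu_zz$ with all $\mu_z>0$. Writing $\tilde z=z$ for $z\in Y$, we get

$$p+\eta\sum_z\mu_z\tilde z=(1+O(\eta))\,x(\varphi_s)+\eta\,y(\varphi_s)\tan\psi.$$

So the lifted set meets the circle $x(\cdot)$ at the angle $\varphi_s+\eta\tan\psi+O(\eta^2)$. For small $\eta$ these angles are in the correct order.

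At $\eta=0$ the lifted set is independent, and its span is the sum of the old span and the line through $x(\varphi_s)$. It does not contain $y(\varphi_s)$, since otherwise the old span would contain the whole circle $w(\cdot)$. Independence and the exclusion of $y(\varphi_s)$ persist for small $\eta$, so the lifted sets form a track. As $\eta\to0$, the depth of a step with new vector $z$ tends to its old depth times $|z|/|\tilde z|$. This factor is 1 if $\kappa=0$, and at least $1/\sqrt2$ if $\kappa=1$.

*The reversals.* To join sweep $s$ to sweep $s+1$, apply Lemma 4.2 to the basis $x(\varphi_s+\theta),\,y(\varphi_s+\theta),\,w$. If $d=3$, take $\lambda=\kappa\sqrt2$. If $d\ge4$, take $\lambda=\kappa\,(2+2\eta_{d-1}^2)^{1/2}$, subtract $\sqrt2\,\eta_{d-1}w_2$ from each of $v,h,v^*$, and adjoin $Y$ to each pair. The first and last sets are then the last set of sweep $s$ and the first set of sweep $s+1$, up to positive multiples.

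For $d\ge4$, every pair contains one of $v,h,v^*$. Its positive combination on the circle therefore acquires a negative multiple of $w_2$, which is cancelled by a strictly positive combination of $Y$. Modulo $\operatorname{lin}Y$, the configuration is that of Lemma 4.2. Hence the four sets form a track. The new vectors have length less than 3, so the depths exceed $\theta/60$.

There are finitely many sweeps and reversals, so a single small $\eta$ serves for all of them. For $\kappa=0$, call it $\eta_d$. Concatenating the pieces proves (∗).

*A pointed example.* For the desired dimension $d\ge3$, carry out the last inductive step with $\kappa=1$. This gives a track with at least $(4m)^{d-1}$ steps, all of depth greater than $\theta/85$. Let $Z$ be the set of vectors used.

Every member of $Z\setminus Y$ has positive inner product with $x(\pi/8)$. For a lifted vector $\tilde z$, the product is at least $|z|(\cos(\pi/8)-\sin(\pi/8))$. For the vectors $h$ it is at least $\cos(\pi/8)-\sin(\pi/8)$, and for the vectors $p$ at least $\cos(\pi/8)$. The members of $Y$ are independent and orthogonal to $x(\pi/8)$. Add to $x(\pi/8)$ a small multiple of a vector that has positive inner product with each of them. The result shows that $Z$ lies in an open half-space. For $d=2$ this is already true of the track in (∗).

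Since $Z$ also spans $\mathbb R^d$, the cone $P$ is pointed and $d$-dimensional. The line crosses the gates transversally, in their relative interiors, and in strict order. It can therefore be perturbed to satisfy SH3 without changing the chain or its depths.

Finally, take $m=\lfloor\pi/(1360\,\varepsilon)\rfloor$. For $\varepsilon$ below an absolute constant, we have $85\varepsilon\le\theta\le\theta_0$ and $4m\ge\pi/(680\,\varepsilon)$. $\square$

These runs use unfavorable choices of the leaving variable. We do not know whether the largest-pivot rule can be equally slow, and we have not determined the best constant in (4).

It remains to show that SH3\* cannot be relaxed by another dimension. In $\mathbb R^3$, take the six vectors of Gana's example [8], in the dual form given in [11], and order them cyclically as

$$(-1,0,0),\quad(0,2,1),\quad(0,-1,0),\quad(1,0,2),\quad(0,0,-1),\quad(2,1,0).$$

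Let $f=(-1,-1,-1)$ and $g=(1,1,1)$, with zero right-hand sides. Every consecutive pair is a gate with $q=0$.

The first two pairs have normals proportional to $(0,-1,2)$ and $(1,0,0)$. In each case the inner product of this vector with the member preceding the pair is $-1$, and its inner product with the member following the pair is $1$. A cyclic permutation of the coordinates fixes $L$ and shifts the list by two places, so the same is true of all six pairs. The consecutive triples and pairs thus form a periodic chain. It is reached in one pivot from the cobasis of negative unit vectors, by exchanging $(0,0,-1)$ for $(0,2,1)$.

For $d\ge4$, let $h_4,\dots,h_d$ be the remaining standard unit vectors. Add $h_4$ to each of the three nonnegative vectors above, and adjoin $h_4,\dots,h_d$ to $Z$ and to every gate and cobasis. Put

$$f=(-1,-1,-1,1,\dots,1),\qquad g=(1,\dots,1).$$

The same cycle occurs, now at the point $q=h_4+\dots+h_d$. The objectives $f$ and $g$ are linearly independent, and $f$ is interior to the initial cone. The feasible region is $d$-dimensional, because $(-1,-1,-1,4,1,\dots,1)$ has positive inner product with every member of $Z$.

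A point of $L$ has the form $(s,s,s,1,\dots,1)$. Any nonnegative representation of it uses $h_5,\dots,h_d$, and can be completed by a single further vector only if $s=0$ and that vector is $h_4$. Thus $L$ meets no cone spanned by $d-4$ members of $Z$, and exactly one that is spanned by $d-3$ of them. That one exception suffices for cycling.
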